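# The Optimal Hyper-Network in Extended Fiducial Inference Is a Quantizer with at Most One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference (EFI) quantifies the uncertainty of a physics-informed neural network (PINN) through a hyper-network that reads one imputed error at a time and is penalized when its outputs disagree. We ask which hyper-network maximizes the EFI criterion, and how much uncertainty it transmits. For smooth models of arbitrary dimension, under a quadratic-growth condition and a shift condition, we show that a rounding rule is asymptotically optimal. Every asymptotically optimal network moves almost all fitted values by the same absolute amount, and this amount has a discrete Gaussian limit. At sample size $n$ and temperature $\epsilon$, the fiducial distribution has one degree of freedom if $n\epsilon\log n\to0$ and none if $n\epsilon\log n\to\infty$. For the 1-D Poisson problem with two sensors, nominal 95% intervals have limiting coverage 83.4% in the first case and zero in the second, and no temperature schedule attains 95%. For linear sensor models at fixed $n$, we also show that a network reading $b$ errors at a time has exactly $b$ degrees of freedom in the zero-temperature limit. It recovers the exact fiducial distribution when each input contains every sensor.

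**Keywords**: Discrete Gaussian Distribution, Fiducial Inference, Hyper-Network, Partial Differential Equation, Quantization

## 1 Introduction

Physics-informed neural networks (Raissi et al., 2019) fit a neural network to noisy measurements and to a differential equation at once. Uncertainty statements for them usually depend on a prior or a dropout rate. Shih, Jiang and Liang (2025) avoid both by using extended fiducial inference (Liang, Kim and Sun, 2024). They impute the measurement errors and map them to the PINN parameters through a narrow-neck hyper-network, called the $w$-network.

The $w$-network has an unusual task. It is applied to each observation separately, so each output depends on a single scalar error. The outputs are averaged, and their disagreement is penalized. The average should vary in every direction in which the parameter is uncertain, yet its terms should agree without seeing each other's inputs. This raises a question: *which network does the EFI criterion prefer, and how much uncertainty does that network pass to the PINN?*

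We answer it by optimizing over all measurable networks. Our contribution has two parts.

- **The limit distribution at the optimum.** We find the asymptotic maximum of the criterion and the limit law of the fitted values under every asymptotic maximizer (Theorem 3.6). The law is a discrete Gaussian with at most one degree of freedom. A companion bound covers every architecture and neck width: at a fixed temperature, any network that scores at least as well as the best constant network collapses to a point (Theorem 3.5).
- **The cause and a repair.** At fixed sample size, the limiting number of degrees of freedom equals the number of errors that the network reads at once. Giving it one reading from every sensor restores exact inference without weakening the penalty (Theorem 3.7).

**Related Work.** Liang, Kim and Sun (2024) derive the ideal fiducial distribution from an exact inverse function, using the Laplace method of Hwang (1980). That paper, Kim and Liang (2025), and Shih et al. (2025) give consistency results for the learned inverse function, for successively larger models. Consistency does not determine fluctuations of order $n^{-1/2}$, which govern coverage. To our knowledge, these fluctuations have not been derived for the maximizing network.

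Maximizing the EFI criterion is a static team problem (Radner, 1962) with an exponential-quadratic payoff, a type studied by Krainak, Speyer and Marcus (1982). Witsenhausen (1968) and Mitter and Sahai (1999) showed, for a different Gaussian team, that quantizers can outperform linear rules. Our separation argument uses Le Cam's two-point method, in the spirit of the superefficiency bounds of Brown and Low (1996). Independence from the parameter dimension comes from the Wills-functional inequality of Vitale (1996); Mourtada (2023) explains its connection with likelihood envelopes.

## 2 A Brief Review of EFI

Consider the data-generating equations
$$y_i=f_i(\theta)+z_i,\qquad z_i\overset{\rm iid}{\sim}N(0,\sigma^2),\qquad i=1,\dots,n,$$
with $\sigma$ known and $\theta\in\Theta\subset\mathbb R^p$. Write $F=(f_1,\dots,f_n)$. For a PINN, $f_i(\theta)$ is the value of the network, or of a differential operator applied to it, at the $i$th sensor. Noise-free equation and boundary terms are collected in a measurable loss $R(\theta)\ge0$.

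Once the data are fixed, a $w$-network $\hat g$ enters only through the functions $g_i(z_i)=\hat g(y_i,x_i,z_i,w)$. We therefore call any tuple $g=(g_1,\dots,g_n)$ of measurable maps $\mathbb R\to\Theta$ a *network*. EFI sets
$$\bar\theta=\frac1n\sum_{i=1}^ng_i(z_i),\qquad U_g(z)=\|y-F(\bar\theta)-z\|^2+R(\bar\theta)+\eta\sum_{i=1}^n\|g_i(z_i)-\bar\theta\|^2.\tag{1}$$
With the flat prior on $w$ used in the theory of Shih et al. (2025), the network is estimated by maximizing
$$L(g)=\int \exp\{-\|z\|^2/(2\sigma^2)-U_g(z)/\epsilon\}\,dz;\tag{2}$$
see their Appendix A1. Let $P_g$ be the probability law with density proportional to this integrand. The law of $\bar\theta$ under $P_g$ is the learned extended fiducial distribution (EFD). We call a sequence of networks *asymptotically optimal* if $L(g)/\sup L\to1$.

The ideal EFD restricts the error density to the solution set of the data-generating equations. In a linear model of rank $r$, it makes $\|F(\theta)-F(\hat\theta)\|^2/\sigma^2$ a $\chi^2_r$ variable, where $\hat\theta$ is the least-squares fit.

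When $r\ge2$, no network has zero energy on that whole solution set. Indeed, $U_g=0$ forces $\bar\theta=g_1(z_1)$, so $z_1$ determines $z$. This does not settle our question, because distributions on curves can approximate any distribution. We must find out what the maximization selects.

## 3 The Optimal $w$-Network for PINNs

### 3.1 Reformulation of the EFI Criterion

Put
$$v=\sigma^2+\frac\epsilon2,\qquad \tau^2=\frac{\epsilon v}{2\sigma^2},\qquad \kappa=\frac{\eta\tau^2}{\epsilon}\ge\frac\eta2,\qquad \xi_i=y_i-\frac{v z_i}{\sigma^2},$$
and regard $g_i$ as a function of $\xi_i$. Completing the square gives
$$\frac{z_i^2}{2\sigma^2}+\frac{(y_i-f_i-z_i)^2}{\epsilon}=\frac{(y_i-f_i)^2}{2v}+\frac{(\xi_i-f_i)^2}{2\tau^2}.$$
Let $q_\theta=\prod_iq^i_\theta$ be the density of $N(F(\theta),\tau^2I_n)$, and define
$$\ell(\theta)=\exp\Big\{-\frac{\|y-F(\theta)\|^2}{2v}-\frac{R(\theta)}{\epsilon}\Big\},\qquad V=\frac1{\tau^2}\sum_i\|g_i-\bar\theta\|^2 .$$
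We assume that $\ell$ has a maximizer $\hat\theta$. The best constant network is then $g_i\equiv\hat\theta$. Dividing (2) by its value at that network gives
$$Z(g)=\int\frac{\ell(\bar\theta)}{\ell(\hat\theta)}\,d\nu_g,\qquad d\nu_g=q_{\bar\theta(\xi)}(\xi)\,e^{-\kappa V}d\xi.\tag{3}$$

We measure fluctuations by
$$a_i(\theta)=\sqrt{n/v}\,\{f_i(\theta)-f_i(\hat\theta)\},\qquad A(\theta)=\Big\{\frac1n\sum_ia_i(\theta)^2\Big\}^{1/2},$$
and define the *degrees of freedom* of a network as $\operatorname{df}(g)=E_gA(\bar\theta)^2$. As $\epsilon\to0$, the ideal value in a linear model of rank $r$ is $r$.

### 3.2 A Limit Theory for Large-Scale Models

In this subsection $n\to\infty$. The data are deterministic, and $p,\Theta,F,R,\epsilon$ may depend on $n$. There is no restriction on $p$.

**Assumption 3.1.** The constants $\sigma,\eta,\Lambda>0$ and $H\ge0$ are fixed. The set $\Theta$ is closed and convex. On $\Theta$, $\|\nabla f_i\|\le\Lambda$ and $\nabla f_i$ is $H$-Lipschitz. The temperature satisfies $0<\epsilon\le1$ and $14H\tau\le\eta$.

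**Assumption 3.2.** For some $c_n\to1$, we have $\ell(\theta)\le\ell(\hat\theta)e^{-c_nA(\theta)^2/2}$ on $\Theta$.

**Assumption 3.3.** There are signs $s_i\in\{-1,1\}$, numbers $t_n$ with $\sqrt n\,t_n\to\infty$, and points $\theta(t)\in\Theta$ for $|t|\le t_n$, such that $f_i(\theta(t))=f_i(\hat\theta)+s_it$ and $R(\theta(t))=R(\hat\theta)$.

The temperature condition only asks that $\epsilon$ stay below a constant. Assumption 3.2 holds with $c_n=1$ when $F$ is affine and $R$ is convex, by optimality of $\hat\theta$. This includes last-layer inference for a linear PDE. Assumption 3.3 holds when the model has a free intercept that does not affect $R$. Section 4.1 verifies both for nonlinear networks that can interpolate their sensors.

The answer is expressed through
$$h_n=\frac{2\sqrt{n\epsilon\log n}}{\sigma},\qquad S(h)=\sum_{m\in\mathbb Z}e^{-m^2h^2/2}.$$
For $0<h<\infty$, let $T_h$ have the discrete Gaussian law
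$$P(T_h=mh)=e^{-m^2h^2/2}/S(h),\qquad m\in\mathbb Z.$$
Let $T_0\sim N(0,1)$ and $T_\infty=0$.

The main step is that every network, apart from a negligible contribution to (3), behaves like a quantizer.

**Lemma 3.4.** *Suppose Assumption 3.1 holds. There are $\rho_n\to0$ and integers $n'\le n$ with $n'/n\to1$ such that, for large $n$, every network $g$ admits an at most countable family of disjoint sets $B_k$, each a closed ball in $\Theta$ of radius $\tau n^{-3/4}$, with the following properties.*

*(i) (Bounded mass) $\nu_g\{\bar\theta\in B_k\}\le1+\rho_n$.*

*(ii) (Negligible remainder) For fixed $\lambda>0$ and all large $n$, uniformly in $g$,*
$$\int_{\bar\theta\notin\bigcup_kB_k}e^{-\lambda A(\bar\theta)^2/2}\,d\nu_g\le e^{-\log^2n}S(h_n).$$

*(iii) (Separation) For any points $b_k\in B_k$, there are index sets $J_k$ of size $n'$ such that $|a_i(b_k)-a_i(b_l)|\ge(1-\rho_n)h_n$ whenever $k\ne l$ and $i\in J_k\cap J_l$.*

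The first consequence does not need Assumption 3.3.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold. For fixed $t\in[0,1)$, uniformly in $g$,*
$$Z(g)\,E_ge^{tA(\bar\theta)^2/2}\le(1+o(1))\,S(h_n\sqrt{1-t}).\tag{4}$$
*In particular, every network with $Z(g)\ge1$ satisfies*
$$\operatorname{df}(g)\le4\log(1+2\sqrt\pi/h_n)+o(1).$$

The condition $Z(g)\ge1$ holds for the maximizer within any architecture that contains the constant networks. At a fixed temperature $h_n\to\infty$, so the degrees of freedom of this maximizer tend to zero, whatever its neck width.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.3 hold and $h_n\to h\in[0,\infty]$.*

*(i) (Optimal network) We have $\sup_gZ(g)=(1+o(1))S(h_n)$. Put $\Delta=\tau\sqrt{8\log n}$. An asymptotically optimal network is obtained by rounding $s_i\{\xi_i-f_i(\hat\theta)\}$ to the nearest $t\in\Delta\mathbb Z\cap[-t_n,t_n]$ and returning $\theta(t)$.*

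*(ii) (Limit law) Let $g_n$ be any asymptotically optimal sequence. Let $I$ be independent of $\bar\theta$ and uniform on an index set $\mathcal J_n$ with $\liminf|\mathcal J_n|/n>0$. Under $P_{g_n}$,*
$$\big(a_I(\bar\theta),A(\bar\theta)\big)\Rightarrow(T_h,|T_h|).$$

*(iii) (Degrees of freedom) For any such sequence,*
$$\operatorname{df}(g_n)\to ET_h^2\le1,\qquad E_{g_n}\frac1n\sum_i\big(|a_i(\bar\theta)|-A(\bar\theta)\big)^2\to0.$$

Thus one random amplitude, together with signs, describes almost all fitted values. Its scale is that of a mean of all $n$ observations, regardless of how many observations inform a given fitted value. The limit depends on neither $\eta$ nor $p$.

If $\theta(t)$ is affine in $t$, the outputs of the rounding rule lie on a line. Replacing its jumps by short ramps gives a ReLU network with a neck of width one, so a wider neck gains nothing asymptotically in the criterion.

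### 3.3 Networks That Read Several Errors at Once

We now fix $n$ and let $\epsilon\to0$. Suppose $r$ sensors are read $m$ times each. Their mean vector is an invertible affine function of $\theta\in\Theta=\mathbb R^r$, with linear part $X$, and $R=0$.

Split the sensors into groups of size $b$, where $b$ divides $r$. A *block* consists of one reading from each sensor of a group, so the data split into $N=n/b$ blocks. A *block network* consists of measurable maps $g_i:\mathbb R^b\to\mathbb R^r$, one for each block. The average and the penalty in (1) now run over blocks. The original method is the case $b=1$.

**Theorem 3.7.** *Fix the data, $m\ge1$ and $\eta>0$. Let $g_\epsilon$ be asymptotically optimal among block networks as $\epsilon\to0$. Then*
$$\operatorname{df}(g_\epsilon)\to b.$$
*If $b=r$, then moreover $\bar\theta\Rightarrow N\big(\hat\theta,\ \sigma^2(mX^TX)^{-1}\big)$.*

The last law is the classical fiducial distribution, whose intervals for linear functionals have exact coverage. For $b=1$, the theorem shows that the reduction to one degree of freedom occurs at every sample size.

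## 4 Examples

### 4.1 1-D Poisson Equation

In the first experiment of Shih et al. (2025), the equation $\beta u''=f$ is imposed without noise and two boundary sensors are read repeatedly.

More generally, let $r\ge2$ fixed sensors be read $n/r$ times each. Take a fixed smooth PINN and a closed ball $\Theta$. Assume that the sensor values attained on $\{\theta\in\Theta:R(\theta)=0\}$ include a neighborhood of the true values. For the Poisson problem this holds, for example, in the family $u_0(x)+\theta_1+\theta_2x$, where $u_0$ is the true solution and $\Theta$ is centered at zero.

Almost surely, the vector of sensor means eventually lies in a smaller neighborhood of the true values. Then $\hat\theta$ fits these means with $R(\hat\theta)=0$. Assumption 3.2 follows from the analysis-of-variance identity, and Assumption 3.3 holds with $s_i=1$ and constant $t_n$.

**Corollary 4.1.** *In this setting, let $\epsilon$ be a deterministic sequence satisfying Assumption 3.1, and let $g_n$ be almost surely asymptotically optimal. The coverage of the equal-tailed 95% EFD interval for any sensor value*

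*(i) tends to $2\Phi\big(\Phi^{-1}(0.975)/\sqrt r\big)-1$ if $h_n\to0$;*

*(ii) tends to zero if $\liminf h_n\ge2.7$;*

*(iii) has limit superior at most $2\Phi(2.7/\sqrt r)-1<0.944$ in all cases.*

The limit in (i) is 83.4% for two sensors. It is 23.2% for 44 sensors, the number in their experiment with noisy forcing.

### 4.2 Regression with an Intercept

Let $f_i(\theta)=\theta_0+x_i^T\beta$, with $\theta=(\theta_0,\beta)$ unrestricted and $R=0$. Suppose the covariates have fixed dimension and are iid, bounded, and absolutely continuous.

By Theorem 3.6(iii), $\sqrt n(\bar\theta-\hat\theta)$ is tight under any asymptotically optimal sequence. By the same result and the uniform law of large numbers, every weak limit is supported on vectors $(d_0,d_1)$ for which $|d_0+x^Td_1|$ is almost surely constant in $x$. This forces $d_1=0$.

Any remaining uncertainty is therefore assigned to the intercept. The coverage of every equal-tailed slope interval tends to zero, for every temperature sequence in $(0,1]$.

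## 5 Conclusion

The EFI criterion rewards parameter values that every observation can recognize from its own error. Such values must be separated in almost every fitted coordinate, and the best arrangement is a one-dimensional lattice, up to signs. Lowering the temperature refines this lattice but does not add a degree of freedom. Enlarging the input of the $w$-network does.

Our results are asymptotic, keep $\eta$ fixed, and concern the estimator defined by (2). They do not describe arbitrary stationary points, or a finite run in which the weights are still moving. They therefore do not contradict the good coverage reported by Shih et al. (2025). They show that convergence to the maximizing network, followed by $\epsilon\to0$, cannot justify that coverage.

# Appendix

Section A1 gives two auxiliary lemmas, and Sections A2–A6 prove the results in order. Constants $c,C>0$ may change from line to line and never depend on $g$. In Sections A1–A4 they also do not depend on $n$ or $p$, and $n$ is taken large.

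## A1 Auxiliary Lemmas

Call a set *$h$-separated* if its distinct points are at least $h$ apart.

**Lemma A1.**

*(i) $S(h)$ decreases, $hS(h)$ increases, and*
$$\max\{1,\sqrt{2\pi}/h\}\le S(h)\le1+\sqrt{2\pi}/h.$$
*Hence $S(ch)\le S(h)/c$ for $0<c\le1$, and $ET_h^2\le1$.*

*(ii) If $\mathcal T\subset\mathbb R$ is $h$-separated, then $\sum_{t\in\mathcal T}e^{-t^2/2}\le S(h)$, with equality only for $\mathcal T=h\mathbb Z$.*

*(iii) Let $h_n\to h\in[0,\infty]$, and let $\mathcal T_n$ be $(1-o(1))h_n$-separated. If $\mu_n=S(h_n)^{-1}\sum_{t\in\mathcal T_n}e^{-t^2/2}\delta_t$ has total mass tending to one, then $\mu_n$ converges weakly to the law of $T_h$.*

*Proof.* Poisson summation gives
$$\sum_me^{-(x+mh)^2/2}=\frac{\sqrt{2\pi}}h\sum_je^{-2\pi^2j^2/h^2}\cos(2\pi jx/h).\tag{A1}$$
The case $x=0$, comparison with an integral, and the identity $ET_h^2=-hS'(h)/S(h)$ prove (i).

For (ii), put $x=\min\{h,\inf(\mathcal T\cap[0,\infty))\}$. The nonnegative points of $\mathcal T$, in increasing order, are at least $x,x+h,\dots$. The negative points, in decreasing order, are at most $x-h,x-2h,\dots$. The sum is therefore at most (A1), which is at most $S(h)$. Equality requires $\mathcal T=x+h\mathbb Z$ and $x\in h\mathbb Z$.

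For (iii), parts (i) and (ii) give $\int e^{t^2/4}d\mu_n\le\sqrt2+o(1)$, so the sequence is tight. Consider a weak limit, which is a probability measure.

- If $h=0$, an interval of length $x$ contains at most $(1+o(1))x/h_n$ points, and $h_nS(h_n)\to\sqrt{2\pi}$. The limit is dominated by $N(0,1)$, and so equals it.
- If $0<h<\infty$, the limit is $S(h)^{-1}\sum_{t\in\mathcal T}e^{-t^2/2}\delta_t$ for an $h$-separated set $\mathcal T$. Part (ii) gives $\mathcal T=h\mathbb Z$.
- If $h=\infty$, the limit has a single atom $t$, of mass $e^{-t^2/2}$. Hence $t=0$. ∎

We use two published inequalities. For bounded $\mathcal D\subset\mathbb R^m$ and $\zeta\sim N(0,I_m)$, Vitale (1996) gives
$$E\exp\sup_{d\in\mathcal D}\{\langle\zeta,d\rangle-\|d\|^2/2\}\le\exp E\sup_{d\in\mathcal D}\langle\zeta,d\rangle.\tag{A2}$$
For independent centered vectors $X_i$ in a Hilbert space, with $\|X_i\|\le b$ and $\sum_iE\|X_i\|^2\le B^2$, the Bennett bound of Pinelis (1994, Theorem 3.4) implies
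$$P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big\{-\frac{t^2}{2B^2+2bt/3}\Big\}.\tag{A3}$$

For an index set $I$, write $q_\theta^I=\prod_{i\in I}q^i_\theta$.

**Lemma A2.** *Suppose Assumption 3.1 holds. For $\theta_0\in\Theta$ and $u\ge0$, let*
$$W=\sup\big\{q^I_\theta/q^I_{\theta_0}:\ \theta\in\Theta,\ |I|\,\|\theta-\theta_0\|^2\le\tau^2u\big\}.$$
*Under $q^I_{\theta_0}$, we have $EW\le e^{\Lambda\sqrt u+H\tau u/2}$ and $EW^2\le e^{C(1+u)}$.*

*Proof.* The log likelihood ratio is $\langle\zeta,d\rangle-\|d\|^2/2$, where $d_i=\{f_i(\theta)-f_i(\theta_0)\}/\tau$ and $\zeta$ is standard normal. Taylor's formula gives
$$E\sup\langle\zeta,d\rangle\le\sqrt{\frac u{|I|}}\;E\Big\|\sum_{i\in I}\zeta_i\nabla f_i(\theta_0)\Big\|+\frac{H\tau u}{2|I|}\sum_{i\in I}E|\zeta_i|\le\Lambda\sqrt u+\frac{H\tau u}2.$$
Now apply (A2). For the second moment, apply (A2) to the vectors $2d$ and use $\|d\|^2\le\Lambda^2u$. ∎

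## A2 Proof of Lemma 3.4

Put $K=\log^5n$ and $d\nu^\lambda=e^{-\lambda A(\bar\theta)^2/2}d\nu_g$. View $g_i$ as an estimator of $\theta$ from one observation, with truncated risk
$$D_i(\theta)=\int\min\{1,\|g_i-\theta\|^2/\tau^2\}\,q^i_\theta\,d\xi_i,\qquad D=\sum_iD_i.$$
Since $\|\sqrt{q_\theta^i}-\sqrt{q_{\theta'}^i}\|_{L^2}\le|f_i(\theta)-f_i(\theta')|/(2\tau)$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{D_i(\theta)}-\sqrt{D_i(\theta')}\big|\le(1+\Lambda/2)\|\theta-\theta'\|/\tau.\tag{A4}$$

**Step 1: the disagreement is small.** Let $M=\lceil\log_2n\rceil$ and $N_m=2^{m-1}$. For $1\le m\le M$, define
$$I_m=\{N_m+1,\dots,\min(2N_m,n)\},\qquad \theta^{(m)}=\frac1{N_m}\sum_{i\le N_m}g_i.$$
Then $|I_m|\le N_m$, and $\theta^{(m)}$ depends only on coordinates preceding $I_m$. We have
$$N_m\|\theta^{(m)}-\bar\theta\|^2\le\tau^2V,\qquad\sum_mN_m\|\theta^{(m)}-\bar\theta\|^2\le7\tau^2V.\tag{A5}$$
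The first bound is Jensen's inequality. The second is a dyadic Hardy inequality. To prove it, put $e_i=g_i-\bar\theta$ and use Cauchy–Schwarz in the form
$$\Big\|\sum_{i\le N_m}e_i\Big\|^2\le2\sqrt{N_m}\sum_{i\le N_m}\sqrt i\,\|e_i\|^2.$$
Divide by $N_m$ and sum over $m$, noting that $2/(1-2^{-1/2})<7$.

Since $A(\theta)^2\ge\{f_1(\theta)-f_1(\hat\theta)\}^2/v$, every $\theta$ satisfies
$$e^{-\lambda A(\theta)^2/2}q^1_\theta(\xi_1)\le\psi(\xi_1):=\frac1{\sqrt{2\pi}\,\tau}\exp\Big\{-\frac{(\xi_1-f_1(\hat\theta))^2}{2(\tau^2+v/\lambda)}\Big\}.$$
By Lemma A1(i),
$$\int\psi=\{1+8n\log n/(\lambda h_n^2)\}^{1/2}\le nS(h_n).$$

Define a probability law $\mathbb Q$ by drawing $\xi_1$ from $\psi/\!\int\psi$ and then, successively, $\xi_{I_m}$ from $q^{I_m}_{\theta^{(m)}}$. Let $W_m(u)$ be the envelope of Lemma A2 for $I_m$ and $\theta^{(m)}$. On the event that $N_m\|\theta^{(m)}-\bar\theta\|^2\le\tau^2u_m$ for all $m$,
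$$\frac{d\nu^\lambda}{d\mathbb Q}\le nS(h_n)\,e^{-\kappa V}\prod_mW_m(u_m).\tag{A6}$$

Let $u_0=\lceil\log^3n\rceil$, and let $u>u_0$ be an integer. By (A5), the event $\{u-1<V\le u\}$ is covered by at most $(u+1)^M$ events of this form, with integers $0\le u_m\le u$ satisfying $\sum_{m=1}^Mu_m\le7u+M$. Applying Lemma A2 conditionally, block by block, yields
$$\nu^\lambda\{u-1<V\le u\}\le nS(h_n)(u+1)^M\exp\Big\{-\kappa(u-1)+M\Lambda\sqrt u+\frac{H\tau(7u+M)}2\Big\}.$$
Here $\kappa\ge\eta/2$ and $7H\tau/2\le\eta/4$. Also $M\log(u+1)+M\sqrt u=o(u)$ uniformly in $u>u_0$. Summing over $u$ gives
$$\nu^\lambda\{V>u_0\}\le CnS(h_n)e^{-\eta u_0/8}.\tag{A7}$$

**Step 2: the total risk at $\bar\theta$ is small.** Put
$$Y=\sum_m\sum_{i\in I_m}\min\{1,\|g_i-\theta^{(m)}\|^2/\tau^2\},\qquad\Sigma=\sum_m\sum_{i\in I_m}D_i(\theta^{(m)}).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives $E_{\mathbb Q}e^{\Sigma/2-Y}\le1$. On $\{V\le u_0\}$, (A4) and (A5) imply
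$$Y\le4Mu_0,\qquad D(\bar\theta)\le1+2\Sigma+CMu_0.$$
As $Mu_0=o(K)$, the event $\{V\le u_0,\ D(\bar\theta)>K\}$ forces $\Sigma>K/3$. Its $\mathbb Q$-probability is therefore at most $e^{4Mu_0-K/6}$.

Use (A6) with every $u_m=u_0$, then Cauchy–Schwarz and the second-moment bound of Lemma A2. This gives
$$\nu^\lambda\{V\le u_0,\ D(\bar\theta)>K\}\le nS(h_n)e^{CMu_0-K/12}.\tag{A8}$$

**Step 3: points of small risk form separated clusters.** At any $\xi_i$, the truncated losses at $\theta$ and $\theta'$ sum to at least $\min\{1,\|\theta-\theta'\|^2/(2\tau^2)\}$. Integrating against $\min(q^i_\theta,q^i_{\theta'})$ gives, with $\bar\Phi=1-\Phi$,
$$D_i(\theta)+D_i(\theta')\ge2\min\Big\{1,\frac{\|\theta-\theta'\|^2}{2\tau^2}\Big\}\,\bar\Phi\Big(\frac{|f_i(\theta)-f_i(\theta')|}{2\tau}\Big).\tag{A9}$$

Let $\{\theta_k\}$ be a maximal $3\tau$-separated subset of $G=\{\theta\in\Theta:D(\theta)\le K\}$. Every $\theta\in G$ is within $3\tau$ of some $\theta_k$. Summing (A9) over $i$ then gives
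$$2K\ge2n\,\bar\Phi(3\Lambda/2)\,\|\theta-\theta_k\|^2/(9\tau^2).$$
Hence $G$ is covered by the disjoint sets
$$B_k^+=\{\theta\in\Theta:\|\theta-\theta_k\|\le3K\tau/\sqrt n\}.$$

Choose any $b_k\in B_k^+$. These points are $2\tau$-separated, and (A4) gives $D(b_k)\le CK^2\le K^3$. By Markov's inequality, there is a set $J_k$ of $n'=\lceil n-n/K\rceil$ indices with $D_i(b_k)\le K^4/n$. For $k\ne l$ and $i\in J_k\cap J_l$, (A9) gives
$$|f_i(b_k)-f_i(b_l)|\ge2\tau\,\bar\Phi^{-1}(K^4/n)=(1-o(1))\,\tau\sqrt{8\log n}.$$
Since $\sqrt{n/v}\,\tau\sqrt{8\log n}=h_n$, this proves (iii), even for the larger sets $B_k^+$.

Put $\lambda'=\lambda n'/n$. Jensen's inequality and Lemma A1 now give
$$\sum_ke^{-\lambda A(b_k)^2/2}\le\frac1{n'}\sum_{i=1}^n\ \sum_{k:\,i\in J_k}e^{-\lambda'a_i(b_k)^2/2}\le(1+o(1))S(h_n\sqrt\lambda).\tag{A10}$$

**Step 4: each cluster concentrates.** Fix $k$. Let $\tilde g_i=g_i$ if $\|g_i-\theta_k\|\le2\tau\sqrt K$, and let $\tilde g_i=\theta_k$ otherwise. Under $q_{\theta_k}$ these vectors are independent, and
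$$\sum_iE\|\tilde g_i-\theta_k\|^2\le4K\tau^2D(\theta_k)\le4K^2\tau^2.$$
The point $\tilde\theta_k=n^{-1}\sum_iE\tilde g_i$ lies in $\Theta$ and is within $2K\tau/\sqrt n$ of $\theta_k$. Let $B_k\subset B_k^+$ be the closed ball in $\Theta$ of radius $\tau n^{-3/4}$ about $\tilde\theta_k$.

Lemma A2, with all $n$ indices and $u=n^{-1/2}$, gives
$$\nu_g\{\bar\theta\in B_k\}\le\int\sup_{\theta\in B_k}q_\theta\,d\xi\le1+Cn^{-1/4}.$$
This proves (i).

On the event $E_k=\{V\le K,\ \bar\theta\in B_k^+\setminus B_k\}$, we have $\tilde g_i=g_i$ for every $i$. Hence $\|\sum_i(\tilde g_i-E\tilde g_i)\|>\tau n^{1/4}$ there. Apply (A3) to $(\tilde g_i-E\tilde g_i)/\tau$, with $b=4\sqrt K$ and $B=2K$. It shows that $E_k$ has $q_{\theta_k}$-probability at most $2e^{-n^{1/5}}$. Cauchy–Schwarz and Lemma A2 with $u=9K^2$ give
$$\nu_g(E_k)\le e^{CK^2-n^{1/5}/2}\le e^{-n^{1/6}}.$$
Choosing $b_k$ in (A10) to minimize $A$ on $B_k^+$, we obtain $\sum_k\nu^\lambda(E_k)\le Ce^{-n^{1/6}}S(h_n)$. Together with (A7) and (A8), this proves (ii). ∎

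## A3 Proof of Theorem 3.5

Let $b_k$ minimize $A$ on $B_k$. Lemma 3.4 and (A10) give, for every fixed $\lambda>0$,
$$\int e^{-\lambda A(\bar\theta)^2/2}d\nu_g\le(1+o(1))S(h_n\sqrt\lambda).$$
By Assumption 3.2, for any fixed $0<\lambda<1-t$ this integral eventually bounds the left side of (4). Lemma A1(i) gives
$$S(h_n\sqrt\lambda)\le\sqrt{(1-t)/\lambda}\;S(h_n\sqrt{1-t}).$$
Letting $\lambda\uparrow1-t$ proves (4). For the last assertion, take $t=1/2$ and use Jensen's inequality and Lemma A1(i). ∎

## A4 Proof of Theorem 3.6

**Part (i).** The upper bound is (4) with $t=0$.

Since $\hat\theta$ maximizes $\ell$, Assumption 3.3 implies $\sum_is_i\{y_i-f_i(\hat\theta)\}=0$. Therefore $\ell(\theta(m\Delta))/\ell(\hat\theta)=e^{-m^2h_n^2/2}$ whenever $|m\Delta|\le t_n$. For these $m$, consider the disjoint boxes
$$\{\xi:\ |\xi_i-f_i(\theta(m\Delta))|<\Delta/2\text{ for all }i\}.$$
On the $m$th box, every output of the rounding network equals $\theta(m\Delta)$, so $V=0$. The box has $\nu_g$-mass $\{1-2\bar\Phi(\sqrt{2\log n})\}^n\to1$.

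Put $x_n=t_n\sqrt{n/v}\to\infty$. The terms of $S(h_n)$ with $|m\Delta|>t_n$ sum to at most $e^{-x_n^2/4}S(h_n/\sqrt2)=o(S(h_n))$. Hence $Z(g)\ge(1-o(1))S(h_n)$.

**Part (ii).** Apply Lemma 3.4 to $g_n$. Let $b_k$ minimize $A$ on $B_k$, and put $\lambda_n=c_nn'/n$. On the pairs $(k,i)$ with $i\in J_k$, define three measures:
$$\alpha_{ki}=\frac{P_{g_n}(\bar\theta\in B_k)}{n'},\qquad\beta_{ki}=\frac{e^{-c_nA(b_k)^2/2}}{n'S(h_n)},\qquad\gamma_{ki}=\frac{e^{-\lambda_na_i(b_k)^2/2}}{n'S(h_n)}.$$
Write $|\cdot|$ for total mass. Part (i), Assumption 3.2 and Lemma 3.4(i)–(ii) give $|\alpha|\to1$ and $\alpha\le(1+o(1))\beta$. Lemma 3.4(iii) and Lemma A1 give $|\gamma|\le1+o(1)$.

By Jensen's inequality,
$$\frac1{n'}\sum_{i\in J_k}e^{-\lambda_na_i(b_k)^2/4}\ge e^{-c_nA(b_k)^2/4}.$$
Thus $\sum\sqrt{\beta\gamma}\ge|\beta|$, and
$$\sum(\sqrt\beta-\sqrt\gamma)^2\le|\gamma|-|\beta|\le o(1).$$
The three measures are therefore within $o(1)$ of one another in total variation, and $\gamma/\beta\to1$ in $\alpha$-measure. Taking logarithms,
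$$\lambda_na_i(b_k)^2-c_nA(b_k)^2\to0\quad\text{in }\alpha\text{-measure}.\tag{A11}$$

For each $i$, form the measure of Lemma A1(iii) from the set $\{\sqrt{\lambda_n}\,a_i(b_k):i\in J_k\}$. These $n$ measures have mass at most $1+o(1)$ uniformly, and their average mass is $(n'/n)|\gamma|\to1$. Outside a set of $o(n)$ indices, their masses therefore tend to one uniformly. Lemma A1(iii), applied along arbitrary sequences of the remaining indices, shows that they converge uniformly to the law of $T_h$.

Finally, $\alpha$ is within $o(1)$ of the joint law of the cluster containing $\bar\theta$ and an independent uniform index. On $B_k$ we have $|a_i(\bar\theta)-a_i(b_k)|\le Cn^{-1/4}$ for every $i$, and the same bound holds for $A$. Restricting the index to $\mathcal J_n$ multiplies the errors by a bounded factor. Hence $a_I(\bar\theta)\Rightarrow T_h$, and (A11) gives $A(\bar\theta)-|a_I(\bar\theta)|\to0$ in probability.

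**Part (iii).** By (4) and part (i), $E_{g_n}e^{A^2/4}\le\sqrt2+o(1)$. Uniform integrability gives $E_{g_n}A^2\to ET_h^2$.

Take $I$ uniform on all indices. Then $E(A|a_I|)^2=EA^4$ is bounded, so $E(A|a_I|)\to ET_h^2$ as well. Consequently
$$E(|a_I|-A)^2=2EA^2-2E(A|a_I|)\to0.\qquad∎$$

## A5 Proof of Theorem 3.7

Center the sensor values and the $\xi_i$ at the sensor means, and divide by $\tau$. Use the rescaled sensor values as the parameter, written $\theta=(\theta^1,\dots,\theta^{r/b})$ with $\theta^j\in\mathbb R^b$. Let $j(i)$ be the group of block $i$, and put $\delta^2=m\epsilon/(2\sigma^2)$. Then $A=\delta\|\bar\theta\|$, and (3) becomes
$$Z_\delta(g)=\int e^{-\delta^2\|\bar\theta\|^2/2}d\nu_g,\qquad d\nu_g=(2\pi)^{-n/2}e^{-\mathcal E}d\xi,$$
where
$$\mathcal E=\frac12\sum_{i=1}^N\|\xi_i-\bar\theta^{j(i)}\|^2+\kappa\sum_{i=1}^N\|X^{-1}(g_i-\bar\theta)\|^2.$$
Write $Z_\delta^*=\sup_gZ_\delta(g)$.

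**Step 1: order of magnitude.** For $\delta\le1$,
$$\mathcal E+\delta^2\|\bar\theta\|^2\ge c\Big(\delta^2\|\xi_1\|^2+\sum_{i\ge2}\|\xi_i-g_1(\xi_1)^{j(i)}\|^2\Big).$$
Integrating over $\xi_1$ last, we obtain
$$\int e^{-\mathcal E/2-\delta^2\|\bar\theta\|^2/4}d\xi\le C\delta^{-b}.\tag{A12}$$
Conversely, take $g_i(\xi_i)=(\lfloor\xi_i\rfloor,\dots,\lfloor\xi_i\rfloor)$, with coordinatewise integer parts. The unit boxes on which all $\lfloor\xi_i\rfloor$ agree give $Z^*_\delta\ge c\delta^{-b}$.

We have $\kappa=\eta/2+O(\epsilon)$. By (A12), replacing $\kappa$ by $\eta/2$ changes the measure $e^{-A^2/4}\nu_g$ by $O(\epsilon\delta^{-b})$ in total variation. This affects neither asymptotic optimality nor the conclusions. We therefore fix $\kappa=\eta/2$, so that $\nu_g$ does not depend on $\delta$.

**Step 2: $\delta^bZ_\delta^*$ converges.** Fix $g$, a length $s\ge1$ and an integer $K\ge1$. Partition $\mathbb R^b$ into cubes $Q_k=\omega+sk+[0,s)^b$, $k\in\mathbb Z^b$, with $\omega$ uniform on $[0,s)^b$.

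Call $\xi$ *good* if all outputs lie in one cell $\prod_jQ_{k_j}$ and $\xi_i\in Q_{k_{j(i)}}$ for every $i$. In each coordinate, the numbers concerned lie within $C\sqrt{\mathcal E}$ of one another. Thus a given $\xi$ fails to be good with probability at most $C\sqrt{\mathcal E}/s$. By (A12), we may fix $\omega$ so that such points contribute at most $C\delta^{-b}/s$ to $Z_\delta(g)$.

For $l\in\{0,\dots,K-1\}^b$, the vector $t(k,l)=s\{(K-1)k+l\}$ translates $Q_k$ onto $Q_{Kk+l}$. Every $\xi'\in\mathbb R^b$ is uniquely of the form $\xi+t(k,l)$ with $\xi\in Q_k$. If $g_i(\xi)\in\prod_jQ_{k_j}$, define
$$g_i'(\xi')=g_i(\xi)+\big(t(k_j,l)\big)_j.$$

For a good configuration $\xi$ and any $l$, set $\xi_i'=\xi_i+t(k_{j(i)},l)$. All outputs then move by a common vector, and each input moves by the matching component of that vector. Hence $\mathcal E$ is unchanged. The map $(\xi,l)\mapsto\xi'$ is injective and is piecewise a translation. Also $\|\bar\theta'/K-\bar\theta\|\le Cs$.

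For $x,y\ge0$ we have $e^{-(x+y)^2/2}\ge e^{-x^2/2}-Cye^{-x^2/4}$. Together with (A12), this gives
$$Z_{\delta/K}(g')\ge K^b\big\{Z_\delta(g)-C\delta^{-b}(s^{-1}+s\delta)\big\}.$$
Take $s=\delta^{-1/2}$. For $\delta'\to0$, take $K=\lfloor\delta/\delta'\rfloor$ and use that $Z^*_\delta$ decreases in $\delta$. Then
$$\liminf_{\delta'\to0}(\delta')^bZ^*_{\delta'}\ge\delta^bZ_\delta^*-C\sqrt\delta.$$
Taking the limit superior as $\delta\to0$ shows that $\delta^bZ_\delta^*\to c_*\in(0,\infty)$.

**Step 3: the degrees of freedom.** For every fixed $t<1$, Jensen's inequality gives
$$e^{t\operatorname{df}(g_\epsilon)/2}\le E_{g_\epsilon}e^{tA^2/2}\le\frac{Z^*_{\delta\sqrt{1-t}}}{Z_\delta(g_\epsilon)}\longrightarrow(1-t)^{-b/2}.$$
Take logarithms and let $t\to0$ from each side. This yields $\operatorname{df}(g_\epsilon)\to b$.

**Step 4: the case $b=r$.** Fix $g$ and a half-open coordinate cube $Q\subset\mathbb R^r$ of side $s\ge1$. For each $i$, integrating out the other blocks as in Step 1 gives
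$$\nu_g\{\bar\theta\in Q,\ \xi_i\notin Q\}\le C\int_{Q^c}e^{-c\operatorname{dist}(x,Q)^2}dx\le Cs^{r-1}.$$
Define a network by $g_i'(\xi+sk)=g_i(\xi)+sk$ for $\xi\in Q$ and $k\in\mathbb Z^r$. Each translate $Q+sk$ then receives $\nu_{g'}$-mass at least $\nu_g\{\bar\theta\in Q\}-Cs^{r-1}$. Bounding $Z_{\delta'}(g')$ below by a Riemann sum and letting $\delta'\to0$, we obtain
$$\nu_g\{\bar\theta\in Q\}\le c_*(2\pi)^{-r/2}s^r+Cs^{r-1}.$$

Apply this to $g_\epsilon$ and $Q=B/\delta$, for a fixed cube $B$. Since $Z_\delta(g_\epsilon)\sim c_*\delta^{-r}$,
$$\limsup_{\epsilon\to0}P_{g_\epsilon}(\delta\bar\theta\in B)\le(2\pi)^{-r/2}\operatorname{vol}(B)\sup_{x\in B}e^{-\|x\|^2/2}.$$
Step 3 gives tightness. Subdividing cubes shows that every weak limit of $\delta\bar\theta$ is dominated by $N(0,I_r)$, and so equals it. In the original coordinates, this says $\sqrt{m/v}\,X(\bar\theta-\hat\theta)\Rightarrow N(0,I_r)$. Since $v\to\sigma^2$, the theorem follows. ∎

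## A6 Proof of Corollary 4.1

It suffices to consider subsequences along which $h_n\to h\in[0,\infty]$. Apply Theorem 3.6(ii), taking $\mathcal J_n$ to be the readings of sensor $j$. The endpoints of the interval are $\bar y_j+\sqrt{v/n}\,q_n^\pm$. Almost surely, every limit point of $q_n^+$ or $-q_n^-$ is a $0.975$-quantile of $T_h$.

The sampling error of $\bar y_j$ has law $N(0,r\sigma^2/n)$. Also $v$ is bounded, and $v\to\sigma^2$ when $h<\infty$. Taking $h=0$ proves (i).

For $h\ge2.7$, we have $S(h)\le S(2.7)<1.0523<1/0.95$. Thus $P(T_h=0)>0.95$, as is also true for $h=\infty$. Both quantiles are zero, which proves (ii).

For (iii), it remains to show that every $0.975$-quantile is below $2.7$ when $0<h<2.7$. Otherwise $P(T_h\ge mh)\ge0.025$ for some $mh\ge2.7$, and necessarily $m\ge2$. The standard normal density $\phi$ is convex on $[1,\infty)$, and $S(h)\ge\sqrt{2\pi}/h$. Therefore
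$$P(T_h\ge mh)\le h\sum_{k\ge m}\phi(kh)\le\bar\Phi\big((m-\tfrac12)h\big)\le\bar\Phi(2.025)<0.025,$$
a contradiction. ∎
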